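# Growth Theorems for an Anchored Iteration with Variable Resolvent Parameters and No Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Wu, Cheng, and Qu when its equilibrium, fixed point, and inclusion problems are each solvable but need not have a common solution. We use no relaxation, regularly decreasing anchor weights, and resolvent parameters in a compact admissible interval. For monotone parameter sequences, we characterize when the residuals are bounded for all such problems in all Hilbert spaces. For Halpern's anchoring with weights $1/(n+1)$, the condition is that the parameters converge at the rate $O(n^{-1/2})$. For the same anchoring, the worst residual at step $n$ has exact order $n^{(1-2t)/4}$ when one parameter is $\lambda+n^{-t}$, $0<t<1/2$, and the other is constant. It has exact order $n^{1/2-2^{-q-1}}$ when the parameters may change $q$ times. Bounded variation of the parameters, which gives strong convergence when a common solution exists, yields only $o(\sqrt n)$ and does not imply asymptotic regularity.

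## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed, and convex, and let $S:C\to C$ be nonexpansive. Let $f:C\times C\to\mathbb R$ satisfy the usual conditions of [2]:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Write $\mathrm{EP}(f)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. For $r>0$, let $T_rx$ be the unique $u\in C$ with $rf(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$; see [2, 3]. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with domain in $C$, and put $J_\lambda=(I+\lambda B)^{-1}$.

Wu, Cheng, and Qu [1] considered the following extension of Halpern's method [4], in which $V$ is strongly monotone and Lipschitzian:

$$
\begin{aligned}
u_n&=T_{r_n}x_n,\qquad h_n=J_{\lambda_n}(I-\lambda_nA)Su_n,\\
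x_{n+1}&=\beta_n\omega+(I-\beta_nV)[\alpha_nx_n+(1-\alpha_n)h_n].
\end{aligned}\tag{1}
$$

They assumed that $\{r_n\}$ and $\{\lambda_n\}$ have bounded variation and that $\mathrm{EP}(f)$, $\mathrm{Fix}(S)$, and $(A+B)^{-1}0$ have a common point. Most of their convergence proof is spent showing that

$$
d_n=\|x_{n+1}-x_n\|\quad\text{and}\quad R_n=\|x_n-u_n\|+\|u_n-Su_n\|+\|Su_n-h_n\|\tag{2}
$$

tend to zero. An arbitrarily small perturbation of the data can destroy the common point. We therefore ask what bounded variation says about (2) when the three problems are only separately solvable.

For fixed mappings, much is known about the inconsistent case. Bauschke [5] proved that every composition of projections is asymptotically regular. Bauschke and Moursi [6] showed that a composition of nonexpansive mappings, all but one of them averaged, has approximate fixed points whenever each factor does. Kohlenbach [7] and Sipoş [8] gave rates for projections and averaged mappings, and Park and Ryu [9] analyzed Halpern's method without fixed points. These results concern the displacement of the whole composition. The displacements of the factors were studied by Bauschke et al. [10] for two resolvents and by Alwadani et al. [11] for cycles of projections.

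Dependence on the parameters is more delicate. Komisarski and Paszkiewicz [12] showed that the existence of a cycle can depend very irregularly on a relaxation parameter. Atenas et al. [13] handled variable parameters by relocating the iterates, assuming that fixed points exist.

We know of no sharp estimates for (2) with variable parameters and no common solution, and we supply them here. The asymptotic regularity suggested by [5–9] fails even for affine data and a monotone convergent sequence $\{\lambda_n\}$. We find exact growth exponents for the residuals and, for monotone parameter sequences, the exact condition for boundedness. We work with $\alpha_n\equiv0$, as allowed in [1, Remark 10], and under conditions (C1)–(C3) below. The last section compares variational inequalities with optimization problems.

## 2. Preliminaries

From now on $\alpha_n\equiv0$. We assume that $V$ is $L$-Lipschitzian and that, for some $\tau\in(0,1]$, the mapping $I-\beta V$ is $(1-\tau\beta)$-Lipschitzian for $0<\beta<1$. The operators of [1] have this property by [1, Lemma 3], and $V=I$ has it with $\tau=1$. Put

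$$
N_n=1/\beta_n,\qquad n^+=n+\lceil N_n\rceil,\qquad v_n=|r_{n+1}-r_n|+|\lambda_{n+1}-\lambda_n|.
$$

Our standing conditions are:

- (C1) $N_1\ge2$, $N_n\to\infty$, and $0\le N_{n+1}-N_n\le\tau$;
- (C2) $r_n,\lambda_n\in[a,b]$, where $0<a<b<2\alpha$;
- (C3) there exist $p_1\in\mathrm{EP}(f)$, $p_2\in\mathrm{Fix}(S)$, and $p_3\in(A+B)^{-1}0$.

Condition (C1) implies the conditions on $\{\beta_n\}$ in [1]. The parameters of [1] can be brought into the form (C2) by rescaling $f$. We call

$$
D=\|p_1-p_2\|+\|p_3-p_2\|+\|x_1-p_2\|+\|Vp_2-\omega\|
$$

the *size* of the problem. Dilating the data multiplies $D$, $R_n$, and $d_n$ by the same factor, so we take $D=1$ when proving upper bounds. Unless stated otherwise, $K$ and $c$ denote positive constants depending only on $a,b,\alpha,\tau,L,\beta_1$. Their values may change from line to line.

Set $F_\lambda=J_\lambda(I-\lambda A)$ and $\kappa=1-b/(2\alpha)$. Recall that $\mathrm{Fix}(T_r)=\mathrm{EP}(f)$ and $\mathrm{Fix}(F_\lambda)=(A+B)^{-1}0$.

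**Lemma 1** (see [3, 14, 15]). *Let $Q_t$ be $T_t$ or $F_t$. For $t,t'\in[a,b]$,*

$$
\|Q_tx-Q_ty\|^2\le\|x-y\|^2-\kappa\|(I-Q_t)x-(I-Q_t)y\|^2,\tag{3}
$$

$$
\|Q_{t'}x-Q_tx\|\le\frac{|t'-t|}{t}\|x-Q_tx\|.\tag{4}
$$

*Proof.* For $T_t$, these are Lemmas 2 and 4 of [1]. The factors $I-tA$ and $J_t$ of $F_t$ satisfy (3) with constants $k=2\alpha/t-1$ and $1$. Their composition therefore satisfies it with $k/(k+1)\ge\kappa$. Finally, $F_tx$ is the value at $x$ of the resolvent of the operator $y\mapsto By+Ax$, so (4) follows from the resolvent identity. □

Define

$$
G_n=F_{\lambda_n}ST_{r_n},\qquad \Phi_nx=\beta_n\omega+(I-\beta_nV)G_nx,
$$

$$
g_n(x)=(x-T_{r_n}x,\ ST_{r_n}x-G_nx)\in H^2,\qquad \gamma_n=\|g_n(x_n)\|.
$$

Then $x_{n+1}=\Phi_nx_n$, and (3) gives

$$
\|G_nx-G_ny\|^2\le\|x-y\|^2-\kappa\|g_n(x)-g_n(y)\|^2.\tag{5}
$$

**Lemma 2.** *If $D=1$, then for all $x\in H$,*

$$
\|\Phi_nx-p_2\|^2\le(1-\tau\beta_n)\|x-p_2\|^2-\frac\kappa4\|g_n(x)\|^2+K.\tag{6}
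$$

*Each of $\|x_n-p_2\|$, $\|Vh_n-\omega\|$, $\gamma_n$, and $d_n$ is at most $K\sqrt{N_n}$.*

*Proof.* If $Q$ satisfies (3) and fixes $p_i$, then

$$
\begin{aligned}
\|Qx-p_2\|^2-\|x-p_2\|^2&=\|Qx-p_i\|^2-\|x-p_i\|^2+2\langle Qx-x,p_i-p_2\rangle\\
&\le-\frac\kappa2\|x-Qx\|^2+\frac2\kappa\|p_i-p_2\|^2.
\end{aligned}
$$

Hence $\|G_nx-p_2\|^2\le\|x-p_2\|^2-\frac\kappa2\|g_n(x)\|^2+2/\kappa$. We also have

$$
\|\Phi_nx-p_2\|\le(1-\tau\beta_n)\|G_nx-p_2\|+\beta_n.
$$

Squaring, and using convexity and $\tau\beta_n\le1/2$, gives (6). Since $\{N_n\}$ is nondecreasing, induction gives $\|x_n-p_2\|^2\le KN_n$. The other bounds follow from this and the displayed inequalities. □

The next lemma is a discrete use of the classical inequality $\|y\|_\infty^2\le2\|y\|_2\|y'\|_2$.

**Lemma 3.** *If $D=1$ and $Z_n=1+\sqrt{N_n}\,d_n$, then $\gamma_n^2\le R_n^2\le KZ_n$.*

*Proof.* Fix $n$ and freeze the parameters: put $y_j=\Phi_n^jx_n$ and $z_j=g_n(y_j)$. Summing (5) and (6) along this orbit gives

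$$
\kappa\sum_{j\ge0}\|z_{j+1}-z_j\|^2\le d_n^2,\qquad \sum_{0\le j<\lceil N_n\rceil}\|z_j\|^2\le KN_n.
$$

Choose $j<\lceil N_n\rceil$ with $\|z_j\|^2\le K$. By the Cauchy–Schwarz inequality,

$$
\gamma_n^2=\|z_0\|^2\le\|z_j\|^2+\sum_{i<j}\|z_{i+1}-z_i\|(\|z_i\|+\|z_{i+1}\|)\le KZ_n.
$$

By Lemma 2,

$$
\|u_n-Su_n\|\le2\gamma_n+\|x_n-h_n\|\le2\gamma_n+d_n+K\sqrt{\beta_n},\tag{7}
$$

and $d_n^2\le K\sqrt{N_n}\,d_n$. The assertion follows. □

For lower bounds we use *test problems*. In these, $C=H$, $V=I$, $A=0$, $\omega=x_1=0$, and $S$ is linear. The remaining data are a point $p$, a bounded skew-adjoint operator $M$, and a Lipschitzian sublinear function $\chi\ge0$ with $\chi(p)=0$. There are two kinds:

- *First kind:* $f=0$ and $Bx=M(x-p)+\partial\chi(x)$.
- *Second kind:* $B=0$ and $f(x,y)=\langle M(x-p),y-x\rangle+\chi(y)-\chi(x)$.

Both kinds satisfy our hypotheses, with size $\|p\|$. A test problem is *affine* if $\chi=0$. Let $R_n^*$ denote $\|Su_n-h_n\|$ for the first kind and $\|x_n-u_n\|$ for the second. Thus $R_n^*\le R_n$.

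**Lemma 4.**

(i) *The two kinds have the same $R_n^*$ if $\{r_n\}$ in the second equals $\{\lambda_n\}$ in the first.*

(ii) *Consider test problems of one kind and of size one, indexed by $i$ and run with the same parameters. Suppose that $\|M^i\|$ and the Lipschitz constants of $\chi^i$ are bounded in $i$. If $t_i>0$ and $\sum t_i^2<\infty$, there is a test problem of size $(\sum t_i^2)^{1/2}$ with $R_n^*\ge t_iR_n^{*,i}$ and $d_n\ge t_id_n^i$ for all $n,i$. It is affine if all the given problems are.*

*Proof.* The mapping $T_t$ of the second kind is the mapping $J_t$ of the first. If $\{x_n\}$ is the orbit of the first kind, linearity of $S$ shows that $\{Sx_n\}$ is the orbit of the second. This proves (i).

For (ii), take the orthogonal sums of the spaces, of the $S^i$, and of the $M^i$. Put $p=(t_ip^i)_i$ and $\chi(x)=\sum_it_i\chi^i(x^i)$. The function $\chi$ is Lipschitzian, and the resolvents act coordinatewise. By homogeneity, the iterates are $(t_ix_n^i)_i$. □

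We next construct test problems whose orbits follow a prescribed path. Fix $1\le m<n$ and $\mu,\sigma>0$. On a Hilbert space $H_0$, take a linear $U$ with $\|U\|\le1$, a bounded skew-adjoint $M_0$, a Lipschitzian sublinear $\chi_0\ge0$, and unit vectors

$$
\phi_0=\dots=\phi_m=e,\quad \phi_{m+1},\dots,\phi_n.
$$

On $H=H_0\oplus\mathbb R^2$, define a test problem of the first kind and of size one by

$$
\begin{gathered}
S(y,s,t)=(Uy,0,0),\qquad p=(0,1,0),\qquad\chi(y,s,t)=\chi_0(y),\\
M(y,s,t)=\big(M_0y+s\mu e+t\sigma\phi_n,\ -\mu\langle e,y\rangle,\ -\sigma\langle\phi_n,y\rangle\big).
\end{gathered}\tag{8}
$$

The second coordinate drives the orbit outward along $e$. The third produces a residual when the orbit arrives in the direction $\phi_n$.

Put $\rho_1=\lambda_1\mu$ and $\rho_k=(1-\beta_{k-1})\rho_{k-1}+\lambda_k\mu$. Put also $\pi_k=\prod_{j=k}^{m-1}(1-\beta_j)$, so that $\pi_k=1$ for $k\ge m$. Induction and (C1) give

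$$
a\beta_1\mu N_k\le\rho_k\le b\mu N_k,\qquad\sum_{k=1}^m\pi_k\le N_m.\tag{9}
$$

Choose $\xi_k\in\partial\chi_0(\rho_k\phi_k)$ and set

$$
\delta_k=\|U\phi_{k-1}-\phi_k-\lambda_kM_0\phi_k-\lambda_k\xi_k/\rho_k\|,
$$

$$
\mathcal E=\sum_{k=1}^n\pi_k\delta_k+\|Ue-e\|+\mu^2N_n+(n-m)\beta_n+\sigma^2\sum_{k=1}^n|\langle\phi_k,\phi_n\rangle|.
$$

**Lemma 5.** *There is $\varepsilon_0\in(0,1)$, depending only on $a,b,\beta_1$, with the following property. If $\mathcal E\le\varepsilon_0$ and $y_k$ is the $H_0$-component of $h_k$, then*

$$
\|y_k-\rho_k\phi_k\|\le\rho_n/8\quad(m\le k\le n),\qquad R_n^*\ge c\,\sigma\mu N_n.\tag{10}
$$

*Moreover, $\|M\|\le\|M_0\|+2$.*

*Proof.* Solving the resolvent inclusion gives

$$
J_\lambda(y,0,0)=\big(y',\ \lambda\mu\langle e,y'\rangle,\ \lambda\sigma\langle\phi_n,y'\rangle\big),
$$

where the nonexpansive mapping $y\mapsto y'$ is determined by

$$
y\in y'+\lambda\big(M_0y'+\partial\chi_0(y')-\mu e\big)+\lambda^2\big(\mu^2\langle e,y'\rangle e+\sigma^2\langle\phi_n,y'\rangle\phi_n\big).\tag{11}
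$$

At step $k$ the input is $(1-\beta_{k-1})Uy_{k-1}$, where we set $y_0=0$ and $\rho_0=\beta_0=0$. Compare it with the input obtained from (11) by taking $y'=\rho_k\phi_k$ and the subgradient $\xi_k$. Since $(1-\beta_{k-1})\rho_{k-1}=\rho_k-\lambda_k\mu$, the errors $E_k=\|y_k-\rho_k\phi_k\|$ satisfy

$$
E_k\le(1-\beta_{k-1})E_{k-1}+\rho_k\delta_k+b\mu\|U\phi_{k-1}-e\|+b^2\rho_k\big(\mu^2+\sigma^2|\langle\phi_k,\phi_n\rangle|\big).
$$

When this is iterated up to a time in $[m,n]$, the terms introduced at step $k$ have weight at most $\pi_k$. If $\mathcal E\le1$, then

$$
\sum_{k\le n}\pi_k\le2N_n,\qquad\sum_{k\le n}\pi_k\|U\phi_{k-1}-e\|\le N_n\|Ue-e\|+2(n-m).
$$

By (9), $E_k\le K\rho_n\mathcal E$ for $m\le k\le n$. This proves the first inequality in (10). The last coordinate of $h_n-Sx_n$ is $\lambda_n\sigma\langle\phi_n,y_n\rangle\ge7a\sigma\rho_n/8$, which proves the second. Finally, $\mathcal E\le1$ forces $\mu,\sigma\le1$, which bounds $\|M\|$. □

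## 3. Growth Theorems

We first prove upper bounds and then show that they are attained.

**Theorem 6.** *Let $\{x_n\}$ be generated by (1) with $\alpha_n\equiv0$, and assume (C1)–(C3).*

(a) *If $\sum_{k=n}^{n^+-1}v_k=O(\sqrt{\beta_n})$, then $R_n=O(1)$ and $d_n=O(\sqrt{\beta_n})$.*

(b) *If $v_n=O(\beta_n^s)$ with $s\le3/2$, then $R_n=O(N_n^{3/4-s/2})$.*

(c) *If at most $q$ of $v_1,\dots,v_{n-1}$ are nonzero, then $R_n\le K_qD\,N_n^{1/2-2^{-q-1}}$.*

(d) *In all cases $R_n+d_n\le KD\sqrt{N_n}$. If $\sum v_n<\infty$, then $R_n+d_n=o(\sqrt{N_n})$.*

*For given control sequences and given $\alpha,\tau,L$, the bounds in (a) and (b) are uniform over problems of size at most one.*

*Proof.* We take $D=1$ and proceed in five steps.

*Step 1. A recursive bound for $Z_n$.* By (4), $\|G_{n+1}x_n-G_nx_n\|\le v_n\gamma_n/a$. Also $0\le\beta_n-\beta_{n+1}\le\beta_n^2$. Comparing consecutive iterates as in Step 2 of the proof of [1, Theorem 9], and using Lemma 2, we get

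$$
d_{n+1}\le(1-\tau\beta_{n+1})d_n+v_n\gamma_n/a+K\beta_n^{3/2}.\tag{12}
$$

Condition (C1) gives $(1-\tau\beta_{n+1})N_{n+1}\le N_n$. Therefore

$$
\sqrt{N_{n+1}}\,d_{n+1}\le(1-\tau\beta_{n+1})^{1/2}\sqrt{N_n}\,d_n+K\sqrt{N_n}\,v_n\gamma_n+K\beta_n.
$$

For $k<n$ put $w_{k,n}=\prod_{j=k+2}^n(1-\tau\beta_j)^{1/2}$. These weights increase with $k$, are at most one, and satisfy $w_{k,n}-w_{k-1,n}\ge\tau\beta_kw_{k,n}/4$. Hence $\sum_{k<n}w_{k,n}\beta_k\le K$, and

$$
Z_n\le K+K\sum_{k<n}w_{k,n}\sqrt{N_k}\,v_k\gamma_k.\tag{13}
$$

By Lemma 3, it remains to estimate $Z_n$.

*Step 2. Proof of (a).* Divide the indices into blocks $[n_i,n_{i+1})$, where $n_1=1$ and $n_{i+1}=n_i^+$. Within a block, $N_k\le2N_{n_i}$. Thus each block has $\sum\beta_k\ge1/2$ and $\sum\sqrt{N_k}\,v_k=O(1)$.

The weight $w_{k,n}$ decreases geometrically in the number of blocks between $k$ and $n$. So $\sum_{k<n}w_{k,n}\sqrt{N_k}\,v_k$ is bounded. By (13) and Lemma 3, $Z_n\le K+K'\max_{k<n}\sqrt{Z_k}$ for some $K'$. It follows that $\{Z_n\}$ is bounded.

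*Step 3. Proof of (b).* The numbers $s_k=\beta_k\|x_k-p_2\|^2$ are at most $K$, and (6) gives

$$
\frac\kappa4\beta_k\gamma_k^2\le s_k-s_{k+1}+K\beta_k.
$$

Summation by parts against the increasing weights yields $\sum_{k<n}w_{k,n}\beta_k\gamma_k^2\le K$. Hence $\sum_{k<n}w_{k,n}\beta_k\gamma_k\le K$ as well. For $k<n$ we have $\sqrt{N_k}\,v_k=O(\beta_kN_n^{3/2-s})$. Now (13) gives $Z_n=O(N_n^{3/2-s})$.

*Step 4. Proof of (c).* Let $k_1<\dots<k_j$ be the indices below $n$ with $v_k\ne0$, and put $k_{j+1}=n$. By (13) and Lemma 3,

$$
Z_{k_1}\le K,\qquad Z_{k_{i+1}}\le K+K\sqrt{N_n}\sum_{l\le i}\sqrt{Z_{k_l}}.
$$

Induction gives $Z_{k_{i+1}}\le K_iN_n^{1-2^{-i}}$, and $j\le q$.

*Step 5. Proof of (d).* Lemma 2 gives $Z_n\le KN_n$. Together with (13), it also gives $Z_n\le K+KN_n\sum_{k<n}w_{k,n}v_k$. If $\sum v_k<\infty$, the last sum tends to zero by dominated convergence. □

The examples below share one mechanism. Inconsistency first carries the orbit to a distance of order $\sqrt{N_n}$. There, $S$ and the resolvent turn the orbit in opposite directions. A change of parameter upsets this balance and moves the orbit to a region where the residual is larger.

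**Theorem 7.** *Let $V=I$, let $\{\beta_n\}$ satisfy (C1), and let all resolvent parameters lie in $[a,b]$.*

(a) *There are constants $\varepsilon\in(0,1/4]$, $K$, and $c$ with the following property. Suppose that $\{\lambda_k\}$ is monotone, that $n=m+2l$ with positive integers $m,l$, and that*

$$
\varepsilon N_n/8\le l\le\varepsilon N_n,\qquad\eta:=|\lambda_{m+l}-\lambda_m|\ge K\sqrt{\beta_n}.
$$

*Then some test problem of size one has $R_n^*\ge c\,\eta^{1/2}N_n^{1/4}$. These problems satisfy the uniform bounds required in Lemma 4(ii). The same holds with $\{r_k\}$ in place of $\{\lambda_k\}$.*

(b) *For each $q\ge1$ and all large $n$, there are a nondecreasing $\{\lambda_k\}$ with exactly $q$ changes and an affine test problem of size one in $\mathbb R^{q+3}$ such that $R_n\ge c_qN_n^{1/2-2^{-q-1}}$.*

(c) *For every positive sequence $\theta_n\to0$, there are a nondecreasing $\{\lambda_n\}$ and an affine test problem of arbitrarily small size such that*

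$$
\limsup_{n\to\infty}\frac{R_n}{\theta_n\sqrt{N_n}}=\limsup_{n\to\infty}\frac{d_n}{\theta_n\sqrt{N_n}}=\infty.
$$

*In (b) and (c), $\{r_n\}$ may be taken constant.*

*Proof.* There are four steps.

*Step 1. Proof of (a).* Let $H_0=L^2(\mathbb R)$, and let $\Theta_t$ be translation to the right by $t$. Fix a smooth even function $\psi\ge0$ of norm one, supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$. For $X\ge0$,

$$
\langle\Theta_X\psi,\psi'\rangle=\int_0^\infty\psi'(x)\big(\psi(x-X)-\psi(x+X)\big)\,dx\le0,\tag{14}
$$

with equality at $X=0$.

Let $\varsigma=1$ if $\{\lambda_k\}$ is nondecreasing, and $\varsigma=-1$ otherwise. In (8), take

$$
\mu=\sqrt{\varepsilon\beta_n},\qquad\sigma=\sqrt{\varepsilon\mu\eta},\qquad U=\Theta_{-\varsigma\lambda_m\mu},
$$

$$
M_0=\frac\varsigma2(\Theta_{-\mu}-\Theta_\mu),\qquad\chi_0(y)=\frac{b^2}a\max\{\langle y,\psi'\rangle,0\}.
$$

Let $\phi_k=\Theta_{X_k}\psi$, where $X_k=0$ for $k\le m$ and $X_k=X_{k-1}+\mu|\lambda_k-\lambda_m|$ for $k>m$. By Taylor's formula, $U\phi_{k-1}-\phi_k-\lambda_kM_0\phi_k$ lies within $K\mu^2$ of

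$$
\big(X_k-X_{k-1}-\varsigma\mu(\lambda_k-\lambda_m)\big)\Theta_{X_k}\psi'.\tag{15}
$$

For $k>m$, the vector (15) is zero, and (14) allows the choice $\xi_k=0$. For $k\le m$, it equals $\mu|\lambda_k-\lambda_m|\psi'$, and we take

$$
\xi_k=\lambda_k^{-1}\rho_k\mu|\lambda_k-\lambda_m|\,\psi'.
$$

Since $\rho_k\mu\le b$ by (9), this vector belongs to $[0,b^2/a]\psi'=\partial\chi_0(\rho_k\psi)$. Thus $\delta_k\le K\mu^2$ for all $k\le n$.

Suppose that $\eta\ge8\varepsilon^{-3/2}\sqrt{\beta_n}$, so that $l\mu\eta\ge1$. Each of the last $l$ increments of $X_k$ is at least $\mu\eta$, and $\phi_k\perp\phi_n$ whenever $X_n-X_k\ge1$. Hence

$$
\sigma^2\sum_{k\le n}|\langle\phi_k,\phi_n\rangle|\le\sigma^2\Big(1+\frac1{\mu\eta}\Big)\le(1+b)\varepsilon.
$$

Also $\|Ue-e\|\le K\mu$ and $(n-m)\beta_n\le2\varepsilon$. Therefore $\mathcal E\le K\sqrt\varepsilon$, with $K$ independent of $\varepsilon$.

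Fix $\varepsilon$ small enough for Lemma 5. Then $R_n^*\ge c\sigma\mu N_n$, which is a constant multiple of $\eta^{1/2}N_n^{1/4}$. The uniform bounds hold because $\|M_0\|\le1$ and $\chi_0$ is fixed. Lemma 4(i) gives the assertion for $\{r_k\}$.

*Step 2. A chain of rotations.* Passing energy along a chain of modes is a familiar way to produce growth in evolution equations; compare [16]. Here each change of parameter opens the next link of the chain.

Take an integer $m_0\ge0$, an index $n\ge N_1+2m_0+2$, and numbers

$$
a\le\ell_0<\dots<\ell_q\le b,\qquad0=\mu_0<\mu_1\le\dots\le\mu_{q+1}\le\frac1{4b}.
$$

Put $\eta_j=\ell_j-\ell_{j-1}$ and $t_j=\lceil\pi/(2\eta_j\mu_j)\rceil\le2/(\eta_j\mu_j)$. Suppose that

$$
\mu_1^2N_n+(m_0+1)\mu_1+\sum_{j=1}^q\frac{\mu_{j-1}+\mu_{j+1}^2+\beta_n}{\eta_j\mu_j}\le\varepsilon_1,\tag{16}
$$

where $\varepsilon_1\le1/4$ will depend only on $a,b,\beta_1$. Then $\sum t_j\le N_n/2$, so

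$$
m:=n-\sum_jt_j\ge(n-N_1)/2>m_0.
$$

Let $\lambda_k\in[a,b]$ be arbitrary for $k\le m_0$ and equal to $\ell_0$ for $m_0<k\le m$. Divide $(m,n]$ into consecutive stages of lengths $t_1,\dots,t_q$, and let $\lambda_k=\ell_j$ in stage $j$. We claim that some affine test problem of size one in $\mathbb R^{q+3}$, with $\|M\|\le K$, satisfies

$$
R_n^*\ge c\,\mu_{q+1}\mu_1N_n,\qquad\max_{m<k\le n}d_k\ge c\,\mu_1N_n/t_q.\tag{17}
$$

Let $e_0,\dots,e_q$ be the standard basis of $H_0=\mathbb R^{q+1}$. Define $\Gamma_j$ by $\Gamma_je_{j-1}=e_j$ and $\Gamma_je_j=-e_{j-1}$, with $\Gamma_j$ zero on the other basis vectors. Put

$$
M_0=-\sum_{j=1}^q\mu_j\Gamma_j,\qquad P=-\sum_{j=1}^q\ell_{j-1}\mu_j\Gamma_j,\qquad\Delta e_i=8b^2\mu_{i+1}^2e_i,
$$

and $U=I+P-\Delta$. Both $\|Py\|^2$ and $\|\Delta y\|^2$ are at most $\frac12\langle\Delta y,y\rangle$. Therefore

$$
\|Uy\|^2=\|y\|^2-2\langle\Delta y,y\rangle+\|Py-\Delta y\|^2\le\|y\|^2.
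$$

Take $\chi_0=0$, $e=e_0$, $\mu=\mu_1$, and $\sigma=\mu_{q+1}$. During stage $j$, let $\phi_k$ turn from $e_{j-1}$ to $e_j$ through equal angles $\pi/(2t_j)$. In that stage,

$$
\|\phi_k-\phi_{k-1}-\eta_j\mu_j\Gamma_j\phi_{k-1}\|\le K\mu_j^2,
$$

and $\delta_k$ is the norm of

$$
(P-\ell_jM_0)\phi_{k-1}-(\phi_k-\phi_{k-1})-\Delta\phi_{k-1}-\ell_jM_0(\phi_k-\phi_{k-1}).\tag{18}
$$

Now $P-\ell_jM_0=\sum_i(\ell_j-\ell_{i-1})\mu_i\Gamma_i$, and only the terms $i=j-1,j,j+1$ act on the plane of $e_{j-1},e_j$. The term $i=j+1$ has coefficient zero. The term $i=j$ is $\eta_j\mu_j\Gamma_j$. The term $i=j-1$ has norm at most $b\mu_{j-1}$. The last two terms of (18) have norm at most $K\mu_{j+1}^2$. Thus, in stage $j$,

$$
\delta_k\le K(\mu_{j-1}+\mu_{j+1}^2).
$$

Similarly, $\delta_k\le K\mu_1^2$ for $m_0<k\le m$, and $\delta_k\le K\mu_1$ for $k\le m_0$. Also $\|Ue-e\|\le K\mu_1$, and $\phi_k\perp\phi_n=e_q$ before stage $q$. So $\mathcal E$ is at most $K$ times the left side of (16), with $K$ independent of $q$ and $m_0$. For small $\varepsilon_1$, Lemma 5 gives the first inequality in (17).

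For the second, recall that $x_{k+1}=(1-\beta_k)h_k$. Applying (10) at times $n$ and $n-t_q$ gives

$$
\langle x_{n+1}-x_{n-t_q+1},(e_q,0,0)\rangle\ge\frac7{16}\rho_n-\frac18\rho_n\ge\frac{\rho_n}4.
$$

One of these $t_q$ steps has length at least $\rho_n/(4t_q)$. This proves the claim.

*Step 3. Proof of (b).* Take $m_0=0$, $\ell_j=a+j(b-a)/q$, and

$$
\mu_1=\sqrt{\varepsilon'\beta_n},\qquad\mu_{j+1}=\sqrt{\varepsilon'\mu_j}\quad(1\le j\le q).
$$

As $n\to\infty$, the left side of (16) tends to $\varepsilon'(1+q^2/(b-a))$. Fix $\varepsilon'$ so that this limit is less than $\varepsilon_1$. Then Step 2 applies for all large $n$. Since $\mu_{q+1}$ is a constant multiple of $\beta_n^{2^{-q-1}}$, (17) proves (b).

*Step 4. Proof of (c).* Fix $m_0$, $\ell_0\ge a$, and $\eta>0$ with $\ell_0+\eta\le b$. Put $\varepsilon'=\varepsilon_1/3$ and, for a small $\nu>0$,

$$
\eta_j=2^{j-q-1}\eta\quad(1\le j\le q),\qquad\mu_j=\nu^{(3/2)^{q+1-j}}\quad(1\le j\le q+1).
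$$

For large $q$, (C1) provides an $n$ with $\varepsilon'/2\le\mu_1^2N_n\le\varepsilon'$, and $n\to\infty$ with $q$. We have

$$
\frac{\mu_{j-1}+\mu_{j+1}^2+\beta_n}{\mu_j}\le\mu_j^{1/2}+\mu_j^{1/3}+\frac{2\mu_j}{\varepsilon'}\le\frac4{\varepsilon'}\mu_j^{1/3}.
$$

The sum in (16) is therefore at most

$$
\frac4{\varepsilon'\eta}\sum_{i\ge1}2^i\nu^{(3/2)^i/3}.
$$

Choose $\nu\le1/(4b)$, depending on $\eta$ but not on $q$, so that this is at most $\varepsilon'$. Then (16) holds for all large $q$. Neither $\mu_{q+1}=\nu$ nor $t_q$ depends on $q$. Hence both quantities in (17) are at least $c(\eta)\sqrt{N_n}$, where $c(\eta)>0$ is independent of $q$, and $m\to\infty$ with $q$.

Apply this successively with $\eta=2^{-i}(b-a)$, $i\ge1$, starting from $m_0=0$ and $\ell_0=a$. Each later application takes as $m_0$ and $\ell_0$ the final time and final parameter of the preceding one. In the $i$th application, choose $q$ so large that

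$$
2^{-i}c(\eta)\ge i\sup_{k\ge m}\theta_k.
$$

This defines one nondecreasing sequence $\{\lambda_k\}\subset[a,b]$. Lemma 4(ii), with weights proportional to $2^{-i}$, gives the required problem. □

**Remark 8.** The control sequences in Theorem 7(c) satisfy all the conditions of [1, Theorem 9 and Remark 10], and the three solution sets meet an arbitrarily small ball. Yet $R_n$ and $d_n$ can be unbounded. Bounded variation improves the universal bound $O(\sqrt{N_n})$ to $o(\sqrt{N_n})$ and no further.

Combining the two theorems gives the criterion announced in the introduction.

**Corollary 9.** *Let $\alpha_n\equiv0$, assume (C1) and (C2), and let $\{r_n\}$ and $\{\lambda_n\}$ be monotone. Then $\{R_n\}$ is bounded for every problem satisfying (C3), in every Hilbert space, if and only if*

$$
|r_{n^+}-r_n|+|\lambda_{n^+}-\lambda_n|=O\big(\sqrt{\beta_n}\big).\tag{19}
$$

*For $V=I$ and $\beta_n=1/(n+1)$, condition (19) says that both sequences converge at the rate $O(n^{-1/2})$.*

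*Proof.* Sufficiency is Theorem 6(a). For necessity, suppose that $|\lambda_{j^+}-\lambda_j|\sqrt{N_j}$ is unbounded; the case of $\{r_j\}$ is the same.

For large $j$, put $l=\lfloor\varepsilon N_j\rfloor$, with $\varepsilon$ from Theorem 7(a). At most $4/\varepsilon$ consecutive intervals of length $l$ cover $[j,j^+]$. One of them, $[m,m+l]$, satisfies

$$
|\lambda_{m+l}-\lambda_m|\ge\frac\varepsilon4|\lambda_{j^+}-\lambda_j|.
$$

For $n=m+2l$ we have $N_j\le N_n\le3N_j$, so $\varepsilon N_n/8\le l\le\varepsilon N_n$. Theorem 7(a) now gives test problems of size one with arbitrarily large residuals. Lemma 4(ii) combines them into one problem with unbounded residuals.

For the last assertion, note that $n^+=2n+1$ and sum (19) along $n,n^+,n^{++},\dots$. The converse is immediate. □

**Corollary 10.** *Let $\alpha_n\equiv0$ and $V=I$, and assume (C1) and (C2). Suppose that one parameter sequence is constant and the other is monotone, with absolute increments between two positive multiples of $\beta_n^s$, where $s<3/2$. Then the supremum of $R_n$ over problems of size at most one has exact order $N_n^{3/4-s/2}$ as $n\to\infty$.*

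*Proof.* The upper bound is Theorem 6(b). For the lower bound, apply Theorem 7(a) with $l=\lfloor\varepsilon N_n\rfloor$ and $m=n-2l$. Here $\eta$ is at least a constant multiple of $N_n^{1-s}$. □

**Remark 11.** The single problems with unbounded residuals constructed above are infinite-dimensional. The finite-dimensional examples in Theorem 7(b) depend on $n$. We do not claim a necessary condition for nonmonotone parameter sequences.

## 4. Applications

In this section $\alpha_n\equiv0$, $V=I$, and $\beta_n=1/(n+1)$.

Let $F:C\to H$ be continuous and monotone, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. The mixed variational inequality for $F$ and $\varphi$ is the equilibrium problem for

$$
f(x,y)=\langle Fx,y-x\rangle+\varphi(y)-\varphi(x).\tag{20}
$$

**Theorem 12.** *Let $f$ be given by (20), and suppose that $\mathrm{EP}(f)$ and $\mathrm{Fix}(S)$ are nonempty. Let $t>0$ and*

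$$
u_n=T_{1+n^{-t}}\,x_n,\qquad x_{n+1}=\frac1{n+1}\omega+\frac n{n+1}Su_n.
$$

*If $t\ge1/2$, then $\|x_n-u_n\|+\|u_n-Su_n\|$ is bounded. If $t<1/2$, it is $O(n^{(1-2t)/4})$, and there is a problem of this form for which*

$$
\limsup_{n\to\infty}\frac{\log\|x_n-u_n\|}{\log n}=\frac{1-2t}4.
$$

*Proof.* Take $A=0$, let $B$ be the normal cone operator of $C$, and keep $\lambda_n$ constant. The upper bounds follow from Theorem 6, since $v_n=O(n^{-1-t})$.

For $t<1/2$ and large $i$, apply Theorem 7(a) as in Corollary 10. It gives a test problem of the second kind whose $R_n^*$ at $n=2^i$ is at least a constant multiple of $n^{(1-2t)/4}$. Combine these problems by Lemma 4(ii) with weights $1/i$. □

When $F=0$, (20) describes the minimization of $\varphi$ over $C$. In this case every $t>0$ gives bounded residuals, as the next theorem shows.

**Theorem 13.** *Assume (C2) and (C3), with $f(x,y)=\varphi(y)-\varphi(x)$ and $\{\lambda_n\}$ constant. If*

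$$
|r_{n+1}-r_n|=O\Big(\frac1{n\log^2(n+1)}\Big),
$$

*then $\{R_n\}$ is bounded.*

*Proof.* Here constants may depend on the data and on $\{r_n\}$. Normalize $\varphi(p_1)=0$, and write $\varphi_k=\varphi(u_k)\ge0$ and $z_k=g_k(x_k)$. By the definition of $u_k$,

$$
\langle x_k-u_k,y-u_k\rangle\le r_k(\varphi(y)-\varphi_k)\qquad(y\in C).\tag{21}
$$

Taking $y=p_1$ shows that, at step $k$, the term $-a\varphi_k$ may be added to the right side of (6). Summing gives

$$
\sum_{k\le n}(\gamma_k^2+\varphi_k)\le Kn.\tag{22}
$$

Next use (21) at $k$ with $y=u_{k+l}$ and at $k+l$ with $y=u_k$. Together with (3) for $F_\lambda$, this gives

$$
\|h_{k+l}-h_k\|^2\le\|x_{k+l}-x_k\|^2-\kappa\|z_{k+l}-z_k\|^2+2|r_{k+l}-r_k|(\varphi_k+\varphi_{k+l}).
$$

Moreover,

$$
x_{k+l+1}-x_{k+1}=\frac k{k+1}(h_{k+l}-h_k)+\frac1{k+1}\cdot\frac{l\,(h_{k+l}-\omega)}{k+l+1}.
$$

By convexity and Lemma 2, the numbers $Y_k=k\|x_{k+l}-x_k\|^2$ satisfy

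$$
Y_{k+1}\le Y_k-\kappa k\|z_{k+l}-z_k\|^2+\frac{Kl^2}{k+l}+\frac{Kl(\varphi_k+\varphi_{k+l})}{\log^2(k+1)}.
$$

Let $l\le n$ and sum over $l\le k<2n$. We have $Y_l\le Kl^2$. Splitting the sum of the last terms at $k=\sqrt n$ and using (22), we obtain

$$
\frac1l\sum_{k=n}^{2n-1}\|z_{k+l}-z_k\|^2\le K\Big[\frac ln\Big(1+\log\frac nl\Big)+\frac1{\log^2(n+1)}\Big].\tag{23}
$$

Put $\bar z_l=l^{-1}\sum_{k=n}^{n+l-1}z_k$. The left side of (23) dominates $\|\bar z_{2l}-\bar z_l\|^2$. The square roots of the right side, summed over the powers of two $l\le n$, are bounded independently of $n$. For the first power of two $l>n$, (22) gives $\|\bar z_l\|\le K$. Hence $\gamma_n=\|\bar z_1\|\le K$.

Finally, $\sum v_n<\infty$, so (12) shows that $\{d_n\}$ is bounded. By (7), so is $\{R_n\}$. □

## References

[1] H.-C. Wu, C.-Z. Cheng, and D.-N. Qu, "Strong convergence theorems for maximal monotone operators, fixed-point problems, and equilibrium problems," *ISRN Applied Mathematics*, vol. 2013, Article ID 708548, 2013.

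[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[3] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[4] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[5] H. H. Bauschke, "The composition of projections onto closed convex sets in Hilbert space is asymptotically regular," *Proceedings of the American Mathematical Society*, vol. 131, pp. 141–146, 2003.

[6] H. H. Bauschke and W. M. Moursi, "On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings," *Foundations of Computational Mathematics*, vol. 20, 2020; arXiv:1809.01196.

[7] U. Kohlenbach, "A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space," *Foundations of Computational Mathematics*, vol. 19, pp. 83–99, 2019.

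[8] A. Sipoş, "Quantitative inconsistent feasibility for averaged mappings," *Optimization Letters*, vol. 16, 2022.

[9] J. Park and E. K. Ryu, "Accelerated infeasibility detection of constrained optimization and fixed-point iterations," in *Proceedings of the 40th International Conference on Machine Learning*, 2023.

[10] H. H. Bauschke, P. L. Combettes, and S. Reich, "The asymptotic behavior of the composition of two resolvents," *Nonlinear Analysis*, vol. 60, pp. 283–301, 2005.

[11] S. Alwadani, H. H. Bauschke, J. P. Revalski, and X. Wang, "The difference vectors for convex sets and a resolution of the geometry conjecture," *Open Journal of Mathematical Optimization*, vol. 2, 2021; arXiv:2012.04784.

[12] A. Komisarski and A. Paszkiewicz, "On the stability of the existence of fixed points for the projection-iterative methods with relaxation," arXiv:1405.5183, 2014.

[13] F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam, "Relocated fixed-point iterations with applications to variable stepsize resolvent splitting," arXiv:2507.07428, 2025.

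[14] F. Cianciaruso, G. Marino, and L. Muglia, "Iterative methods for equilibrium and fixed point problems for nonexpansive semigroups in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 146, pp. 491–509, 2010.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[16] J. Colliander, M. Keel, G. Staffilani, H. Takaoka, and T. Tao, "Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation," *Inventiones Mathematicae*, vol. 181, pp. 39–113, 2010.
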